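\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\zb}[1]{\boldsymbol{#1}}
\newcommand{\CP}{\mathrm{C}\Pi}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\Mir}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{A conditional quadratic barrier for stable transforms on spans of multivariate Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
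\small
Lattice methods sample and evaluate an arbitrary span of $n$ Chebyshev polynomials in $d$ variables at a cost of roughly $2^dn$. We show that, under the Orthogonal Vectors Hypothesis, no well-conditioned sampling set of any kind avoids an exponential factor. Every algorithm that constructs such a set for an arbitrary index set, and then computes one product with the sampling matrix or its transpose to inverse polynomial accuracy, needs total time $n^{2-o(1)}$. For each exponent below two, bounded degrees and $d=\OO(\log n)$ suffice. If condition numbers $n^\beta$ with $\beta<1/2$ are admitted, the bound is $n^{2-2\beta-o(1)}$. The trigonometric system has no such barrier in this range.

The barrier is caused by the conditioning. For every $\delta>0$, we construct $d^{\OO(1)}n^{1+\delta}$ random nodes that almost surely discretize all spans of $n$ Chebyshev polynomials. Evaluation and reconstruction take $d^{\OO(1)}n^{1.63}$ exact arithmetic operations, up to a factor logarithmic in the degree. This result is unconditional and comes without a stability guarantee.
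\end{abstract}

\section{Introduction}

Adaptive methods for approximating non-periodic functions of many variables work with polynomials
$$
P(\zb x)=\sum_{\zb k\in I}c_{\zb k}T_{\zb k}(\zb x),\qquad \zb x\in[-1,1]^d,
$$
where the $T_{\zb k}$ are products of univariate Chebyshev polynomials. The index set $I\subset\N_0^d$, of cardinality $n$, is found at runtime and need not have any structure. Each new index set calls for a sampling set $\SX$ whose values determine every element of the span $\CP(I)$. Such a set is called a spatial discretization.

K\"ammerer \cite{Kae24} asks for three kinds of efficiency at once: $\SX$ should be cheap to construct, it should be small, and the least squares reconstruction should be fast. He measures the last kind by the cost of products with the sampling matrix and its transpose. For trigonometric polynomials, multiple rank-1 lattices achieve nearly linear cost in all three respects \cite{Kae19}. For Chebyshev polynomials, their cosine transforms achieve costs that are nearly linear in the size of the mirrored index set $\Mir(I)$, which can be as large as $2^dn$, and the sampling matrices are well conditioned in numerical tests \cite{Kae24}.

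The mirrored set also governs the single lattices of \cite{KuoMiNoNu21,MoCh24}, and an exponential dependence on $d$ appears in sparse Chebyshev transforms \cite{ChIwKr21}. The weighted random nodes of Cohen and Migliorati \cite{CoMi17} avoid it: $\OO(n\log n)$ of them give a well-conditioned matrix. That matrix is dense, however, and direct multiplication takes quadratic time. This raises the question whether some other family of nodes combines good conditioning, a fast transform, and a moderate dependence on $d$.

Our main result, Theorem~\ref{thm:main}, answers the question in the negative under the Orthogonal Vectors Hypothesis (OVH). For arbitrary index sets, constructing a sampling set with weighted condition number $\OO(n^\beta)$, $0\le\beta<1/2$, and computing one matrix-vector product to inverse polynomial accuracy cannot both be done in time $\OO(n^{2-2\beta-\delta})$. This holds already for bounded degrees and $d=\OO(\log n)$, with constants depending on $\beta$ and $\delta$. Nothing is assumed about the structure of the nodes, the weights, or the algorithm. For bounded condition numbers, the dense method therefore has the optimal exponent in $n$, and the factor $2^d$ of lattice methods cannot be replaced by $2^{o(d)}$. The same proof applies to Legendre polynomials.

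Our second result, Theorem~\ref{thm:upper}, shows that it is the conditioning that is expensive. If only unique reconstruction is required, then $d^{\OO(1)}n^{1+\delta}$ nodes suffice, and both evaluation and reconstruction are subquadratic in exact arithmetic, with polynomial dependence on $d$. Table~\ref{tab:complexities} compares the results.

\begin{table}[ht]\centering\small
\begin{tabular}{lccc}
\toprule
\textsc{Approach} & $|\SX|$ & \textsc{Construction and evaluation} & \textsc{Condition}\\
\midrule
rank-1 lattices \cite{Kae24} & $|\Mir(I)|$ & $|\Mir(I)|$ & no bound stated\\
lattices, Lemma~\ref{lem:lattice} & $|\Mir(I)|^{1+\delta}$ & $|\Mir(I)|^{1+\delta}$ & $\OO(1)$\\
random nodes \cite{CoMi17} & $n$ & $n^2$ & $\OO(1)$\\
\midrule
Theorem~\ref{thm:main}, under OVH & any & not $\OO(n^{2-2\beta-\delta})$ & $\OO(n^\beta)$\\
Theorem~\ref{thm:upper} & $n^{1+\delta}$ & $n^{1.63}$ & no bound stated\\
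\bottomrule
\end{tabular}
\caption{\small Complexities for arbitrary index sets of bounded degree and cardinality $n$. The upper bounds omit factors polynomial in $d$ and $\log n$.}\label{tab:complexities}
\end{table}

Conditional quadratic lower bounds are known for kernel matrices \cite{BaInSc17,AlChScSo20,AlGu24} and for sparse Fourier sums at prescribed points \cite{BrKa21}. From this literature we take the idea of detecting a close pair of vectors by a matrix-vector product, and we start from Rubinstein's hardness theorem for approximate closest pairs \cite{Ru18}. In those works the evaluation points belong to the input, so the reduction places them. Here the algorithm places them, and in the trigonometric system this freedom makes the problem easy, cf.\ Lemma~\ref{lem:lattice}.

The new ingredient is Theorem~\ref{thm:local}, which takes this freedom away. If $I$ contains a small neighborhood of a suitable index $\zb k$, then every well-conditioned sampling set contains a node whose coordinates have the logarithmic averages typical of the density $T_{\zb k}^2$. This is a partial converse to the sampling strategy of \cite{CoMi17}, which draws nodes from these densities. The node is a noisy copy of $\zb k$, and so the index set can prescribe both sides of a closest pair instance.

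\begin{remark}\label{rem:scope}
The lower bound has four restrictions.
\begin{itemize}
\item It counts the construction time, as is appropriate for adaptively chosen index sets.
\item It concerns accuracy $n^{-\OO(1)}$, that is, $\OO(\log n)$ correct bits, and not a fixed accuracy.
\item Its index sets are not downward closed.
\item It concerns the sampling matrix, its transpose, and, by Corollary~\ref{cor:ls}, the least squares operator together with its transpose. We make no claim about other left inverses.
\end{itemize}
\end{remark}

Section~\ref{sec:pre} collects definitions and known tools. Section~\ref{sec:local} locates nodes of stable discretizations and derives an unconditional exponential lower bound for unweighted sampling. Section~\ref{sec:lower} proves the main result, and Section~\ref{sec:upper} gives the subquadratic construction.

\subsubsection*{Notation}
We put $T_0=1$, $T_k(x)=\sqrt2\cos(k\arccos x)$ for $k\ge1$, and $T_{\zb k}(\zb x)=\prod_{j}T_{k_j}(x_j)$. These polynomials are orthonormal for products of the measure $\mathrm d\rho=(\pi\sqrt{1-x^2})^{-1}\mathrm dx$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Following \cite{Kae24}, we write
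$$
\CP(I)=\operatorname{span}\{T_{\zb k}\colon\zb k\in I\},\qquad
\zb C(\SX,I)=(T_{\zb k}(\zb x))_{\zb x\in\SX,\,\zb k\in I},\qquad
N_I=\max_{\zb k\in I}\|\zb k\|_\infty .
$$
The set $\Mir(I)\subset\Z^d$ consists of all vectors obtained from elements of $I$ by changing signs. Sampling sets are finite lists, and repeated nodes are counted. For $\zb k\in\{0,\dots,q\}^d$, the Hamming ball $B_q(\zb k,u)$ consists of the elements of $\{0,\dots,q\}^d$ that differ from $\zb k$ in at most $u$ positions.

\section{Stability, closest pairs, lattices}\label{sec:pre}

\subsection{Stability}

We call $\SX\subset[-1,1]^d$ \emph{$\kappa$-stable} for $I$ if there are weights $w_{\zb x}\ge0$ such that
\begin{equation}\label{eq:stable}
\|P\|^2\le\sum_{\zb x\in\SX}w_{\zb x}|P(\zb x)|^2\le\kappa^2\|P\|^2\qquad\text{for all }P\in\CP(I).
\end{equation}
Equivalently, some row scaling of $\zb C(\SX,I)$ has condition number at most $\kappa$.

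For $a\in\{1,3\}$, we introduce the probability measure $\pi_a=T_a^2\rho$ and the number $\mu_a=\int\ln|x|\dd\pi_a$. The polynomials $T_1$ and $T_3$ are odd, and $\pi_a$ has a bounded density near zero. Moreover,
\begin{equation}\label{eq:facts}
T_1(x)=\gamma x\text{ with }\gamma\ge1,\qquad
\int x^{-2}\dd\pi_a\le7,\qquad -1\le\mu_a\le0,\qquad \Gamma:=\mu_1-\mu_3\ge\tfrac15 .
\end{equation}
Indeed, the series $\ln|\cos\theta|=-\ln2+\sum_{r\ge1}(-1)^{r+1}r^{-1}\cos(2r\theta)$ and the identity $T_a(\cos\theta)^2=1+\cos(2a\theta)$ give $\mu_a=-\ln2+1/(2a)$, and the integral in \eqref{eq:facts} equals $2a$.

The same facts hold for the Legendre polynomials that are orthonormal for $\mathrm dx/2$. There $\gamma=\sqrt3$, $\mu_1=-1/3$, $\mu_3=-19/35$, and the two integrals are $3$ and $7$.

\subsection{Closest pairs}

Our lower bounds refer to randomized algorithms on a word RAM with words of logarithmic length. The \emph{Orthogonal Vectors Hypothesis} states that for each $\xi>0$ there is a constant $c$ with the following property. No bounded-error algorithm decides in time $\OO(N^{2-\xi})$ whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\ln N\rceil}$ contain an orthogonal pair with one vector from each set. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wi05}. The recent refutations of the 3SUM and APSP hypotheses leave it unaffected \cite{AlVW26}.

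We use the following result. Its proof is a deterministic reduction, so it applies to randomized algorithms.

\begin{theorem}[{\cite[Theorem 4.1]{Ru18}}]\label{thm:rubinstein}
Assume OVH. For each $\xi>0$ there are $\varepsilon,C_0>0$ such that the smallest Hamming distance between two sets of $N$ vectors in $\{0,1\}^{D_0}$, $D_0\le C_0\ln N$, cannot be approximated within a factor $1+\varepsilon$ in time $\OO(N^{2-\xi})$.
\end{theorem}

An additive form is more convenient for us.

\begin{lemma}\label{lem:ip}
Assume OVH and let $0<\xi<1/2$. There is $C>0$ such that the following task cannot be solved with probability $2/3$ in time $\OO(N^{2-\xi})$. Given nonempty sets $S,V\subset\{0,1\}^D$ of at most $N$ vectors each, where $D\le C\ln N$ and every vector has $D/2$ ones, compute $\max_{\zb s\in S,\zb v\in V}\zb s\cdot\zb v$ with error at most $20\ln N$.
\end{lemma}
\begin{proof}
Consider an instance of Theorem~\ref{thm:rubinstein} with smallest distance $h$. Choose a constant $\eta>0$ so small that Hamming balls of radius $\eta\ln N$ in dimension at most $C_0\ln N$ have at most $N^{1/4}$ elements. By enumerating these balls around the vectors of one set, we find $h$ or learn that $h>\eta\ln N$, in time $N^{5/4+o(1)}$.

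In the second case, replace each vector $\zb s$ of both sets by $m$ concatenated copies of $(\zb s,\zb1-\zb s)$. The largest inner product becomes $m(D_0-h)$. An algorithm for the stated task yields $h$ with relative error at most $20/(m\eta)$. For a large constant $m$ and $C=2mC_0$, this contradicts Theorem~\ref{thm:rubinstein}.
\end{proof}

\subsection{Lattices}

For comparison, we record that stability is cheap in the trigonometric system, and that it costs at most an exponential factor in the Chebyshev system. The proof is a standard linear hashing argument, cf.\ \cite{AlDi99}. Stability for trigonometric polynomials is defined as in \eqref{eq:stable}.

\begin{lemma}\label{lem:lattice}
Fix $K,s\in\N$, and let $J\subset\{-K,\dots,K\}^d$ have $m\ge2$ elements. There is a random union of $s$ lattices with $\OO(m^{1+1/s})$ nodes that is $\OO(1)$-stable for the trigonometric polynomials with frequencies in $J$, with probability at least $2/3$. Construction and evaluation take $\OO(dm^{1+1/s}\log m)$ operations. For $J=\Mir(I)$, the cosine transformed nodes have the same properties for $\CP(I)$.
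\end{lemma}
\begin{proof}
Take a prime $2K<p\le4K$, and let $M=p^r$ be the smallest power with $M\ge6m^{1+1/s}$. Draw $s$ independent uniform matrices $\zb Z\in\F_p^{r\times d}$. Each gives a lattice $\{\zb Z^\top\zb j/p\bmod\zb1\colon\zb j\in\F_p^r\}$ and divides $J$ into classes according to the value of $\zb Z\zb h$. The mean of $|\sum_{\zb h}\hat f_{\zb h}\e^{2\pi\ii\zb h\cdot\zb t}|^2$ over this lattice is the sum of $|\sum_{\zb h\in H}\hat f_{\zb h}|^2$ over the classes $H$.

The probability that some $\zb h$ is alone in none of its $s$ classes is at most $m(m/M)^s\le6^{-s}$. A class with more than $p^{s-1}$ elements contains $s+1$ affinely independent points of $\F_p^d$, so the probability that such a class occurs is at most $sm^{s+1}M^{-s}\le s6^{-s}$. Outside these two events, \eqref{eq:stable} holds with weights $1/M$ and $\kappa^2=sp^{s-1}$. Evaluation consists of summation within classes and $s$ fast Fourier transforms. Finally, $P(\cos2\pi\zb t)$ has frequencies in $\Mir(I)$ and the same norm as $P\in\CP(I)$.
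\end{proof}

\section{Locating nodes of stable discretizations}\label{sec:local}

We split the variables into blocks of length $b$ and describe a block $\zb y\in[-1,1]^b$ without zero entries by the number
$$
L(\zb y)=\frac1b\sum_{j=1}^b\ln|y_j| .
$$
If $\zb y$ has distribution $\pi_a^{\otimes b}$, then $L(\zb y)$ is typically close to $\mu_a$. The next lemma certifies this concentration by squares of polynomials that involve only $b^{1+o(1)}$ indices. From now on, we put
$$
q=\lceil(\ln b)^4\rceil+3,\qquad \tau=9(\ln b)^4/b .
$$

\begin{lemma}\label{lem:block}
There are absolute constants $b_0,c_0$ with the following property. Let $b\ge b_0$, $a\in\{1,3\}$, and $\zb a=(a,\dots,a)\in\N^b$. Then there are $Q_{a,1},\dots,Q_{a,b+2}\in\CP(B_q(\zb a,1))$ with $\sum_r\|Q_{a,r}\|^2\le\tau$ such that the function
$$
F_a(\zb y)=T_{\zb a}(\zb y)^{-2}\sum_{r}Q_{a,r}(\zb y)^2
$$
satisfies, at every $\zb y\in[-1,1]^b$ with $T_{\zb a}(\zb y)\ne0$,
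\begin{align}
|L(\zb y)-\mu_a|&\le1+\tfrac12\ln\bigl(bF_a(\zb y)\bigr),\label{eq:always}\\
|L(\zb y)-\mu_a|&\le c_0/\ln b\qquad\text{if }F_a(\zb y)\le1.\label{eq:good}
\end{align}
\end{lemma}
\begin{proof}
We first enclose the logarithm between functions that polynomials approximate well. Put $\sigma=(\ln b)^{-2}$ and
$$
f^+(x)=\ln\max(|x|,\sigma),\qquad
f^-(x)=f^+(x)-(\ln b)\min\bigl(1,\max(0,2-|x|/\sigma)\bigr).
$$
For $0<|x|\le1$, we have
\begin{equation}\label{eq:sandwich}
f^-(x)-(bx)^{-2}\le\ln|x|\le f^+(x).
\end{equation}
Only the left inequality for $|x|<\sigma$ needs a reason. There $f^-(x)\le-\ln b$, and we apply $\ln t\le t^2$ to $t=1/(b|x|)$.

The density of $\pi_a$ is bounded near zero, so
$$
0\le\int(f^+-f^-)\dd\pi_a\le(\ln b)\,\pi_a([-2\sigma,2\sigma])=\OO(1/\ln b).
$$
Integrating \eqref{eq:sandwich} and using \eqref{eq:facts} therefore gives $\int f^\pm\dd\pi_a=\mu_a+\OO(1/\ln b)$.

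Both functions have Lipschitz constant at most $2(\ln b)^3$. By Jackson's theorem, there are polynomials $g^\pm$ of degree at most $q-3$ with $\|f^\pm-g^\pm\|_\infty=\OO(1/\ln b)$ on $[-1,1]$. In particular, $\|g^\pm\|_\infty\le2\ln b$ for large $b$. We define
$$
G^\pm(\zb y)=\frac1b\sum_{j=1}^b\Bigl(g^\pm(y_j)-\int g^\pm\dd\pi_a\Bigr),\qquad
R(\zb y)=\frac1{b^2}\sum_{j=1}^by_j^{-2}.
$$
Averaging \eqref{eq:sandwich} over the coordinates yields
\begin{equation}\label{eq:enclose}
G^-(\zb y)-R(\zb y)/b-\OO(1/\ln b)\le L(\zb y)-\mu_a\le G^+(\zb y)+\OO(1/\ln b).
\end{equation}

As the $Q_{a,r}$ we take the two functions $(\ln b)\,G^\pm T_{\zb a}$ and the $b$ functions $T_{\zb a}(\zb y)/(by_j)$. The latter are polynomials because $T_a$ is odd. Each of the $b+2$ functions is a sum of terms in which one factor of $T_{\zb a}$ is replaced by a polynomial of degree at most $q$. Hence they lie in $\CP(B_q(\zb a,1))$, and
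$$
F_a=(\ln b)^2\bigl((G^+)^2+(G^-)^2\bigr)+R .
$$
Under $\pi_a^{\otimes b}$, the function $G^\pm$ is a mean of $b$ independent centered variables of variance at most $4(\ln b)^2$. Consequently,
$$
\sum_r\|Q_{a,r}\|^2=\int F_a\dd\pi_a^{\otimes b}\le\frac{8(\ln b)^4+7}{b}\le\tau .
$$
If $F_a(\zb y)\le1$, then $|G^\pm(\zb y)|\le1/\ln b$ and $R(\zb y)\le1$, so \eqref{eq:enclose} gives \eqref{eq:good}. The inequality of arithmetic and geometric means gives $1\le\e^{-2L(\zb y)}\le bR(\zb y)\le bF_a(\zb y)$. Together with $|\mu_a|\le1$, this proves \eqref{eq:always}.
\end{proof}

Now let $d=bD$ and write $\zb x=(\zb x^{(1)},\dots,\zb x^{(D)})$ with blocks of length $b$. We encode $\zb v\in\{0,1\}^D$ by the index $\zb k(\zb v)\in\{1,3\}^d$ whose $i$th block has all entries equal to $a_i=3-2v_i$. For a node without zero entries, we put
$$
\Delta_i(\zb x,\zb v)=|L(\zb x^{(i)})-\mu_{a_i}|,\qquad \Delta(\zb x,\zb v)=\sum_{i=1}^D\Delta_i(\zb x,\zb v).
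$$

\begin{theorem}\label{thm:local}
Let $b\ge\max(b_0,8)$, $1\le u\le D$, $\zb v\in\{0,1\}^D$, and $I\supset B_q(\zb k(\zb v),u)$. Suppose that $\SX$ is $\kappa$-stable for $I$, where
\begin{equation}\label{eq:kappa}
\kappa^2\binom Du\tau^u<1 .
\end{equation}
Then $\SX$ contains a node $\zb x$ without zero entries such that $\Delta_i(\zb x,\zb v)>c_0/\ln b$ for fewer than $u$ indices $i$, and
$$
\Delta(\zb x,\zb v)\le\frac{c_0D}{\ln b}+u\ln b .
$$
\end{theorem}
\begin{proof}
Write $\zb k=\zb k(\zb v)$. For each $U\subset\{1,\dots,D\}$ with $|U|=u$ and each choice of $(r_i)_{i\in U}$, the polynomial
$$
\prod_{i\in U}Q_{a_i,r_i}(\zb x^{(i)})\prod_{i\notin U}T_{\zb a_i}(\zb x^{(i)})
$$
lies in $\CP(I)$ and has squared norm $\prod_{i\in U}\|Q_{a_i,r_i}\|^2$. We sum the upper bound in \eqref{eq:stable} over all these polynomials, and we apply the lower bound to $T_{\zb k}$. With sums over the nodes where $T_{\zb k}\ne0$, this gives
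$$
\sum_{\zb x}w_{\zb x}T_{\zb k}(\zb x)^2\sum_{|U|=u}\prod_{i\in U}F_{a_i}(\zb x^{(i)})
\le\kappa^2\binom Du\tau^u<1\le\sum_{\zb x}w_{\zb x}T_{\zb k}(\zb x)^2 .
$$
Hence there is a node $\zb x$ with $T_{\zb k}(\zb x)\ne0$ at which every product of $u$ of the numbers $F_{a_i}(\zb x^{(i)})$ is less than one. It has no zero entries because $T_1$ and $T_3$ are odd.

Let $U$ index the $u$ largest of these numbers. The smallest one in $U$ is less than one, and so are all those outside $U$. By \eqref{eq:good}, this proves the first assertion and bounds the contribution to $\Delta$ from outside $U$ by $c_0D/\ln b$. By \eqref{eq:always}, the contribution from $U$ is at most $u+\frac u2\ln b\le u\ln b$.
\end{proof}

A first consequence needs no complexity hypothesis. It shows that weights cannot be omitted: for unweighted Chebyshev matrices, as used in \cite{Kae24}, good conditioning can force exponential oversampling.

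\begin{corollary}\label{cor:unweighted}
For all large $d$, there is $I\subset\N_0^d$ with $|I|=\OO(d(\ln d)^4)$ such that every $\SX$ for which $\zb C(\SX,I)$ has full column rank and condition number at most $\sqrt d/(4(\ln d)^2)$ satisfies $|\SX|\ge(\e/2)^{d-\OO(d/\ln d)}$.
\end{corollary}
\begin{proof}
Take $b=d$, $D=u=1$, $\zb v=1$, and $I=B_q(\zb1,1)\cup\{\zb0\}$. Then \eqref{eq:kappa} holds, and Theorem~\ref{thm:local} gives a node with $L(\zb x)\ge\frac12-\ln2-c_0/\ln d$. At this node,
$$
T_{\zb1}(\zb x)^2=2^d\e^{2dL(\zb x)}\ge(\e/2)^d\e^{-2c_0d/\ln d}.
$$
The largest singular value of $\zb C(\SX,I)$ is at least $|T_{\zb1}(\zb x)|$. The smallest is at most $|\SX|^{1/2}$, the norm of the column of $\zb0$. Thus $|\SX|\ge T_{\zb1}(\zb x)^2/d$.
\end{proof}

\section{Theory on the costs of stable transforms}\label{sec:lower}

For $K\in\N$, let $\mathcal I_K$ be the family of all index sets $I\subset\{0,\dots,K\}^d$ with $d\le K\ln|I|$. A \emph{$\beta$-stable scheme} for $\mathcal I_K$ is a randomized algorithm with two stages.
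\begin{enumerate}
\item \emph{Construction.} It receives $I\in\mathcal I_K$ and outputs a sampling set $\SX$, with coordinates written as binary fractions. It may keep any auxiliary data.
\item \emph{Evaluation.} It receives a vector $\zb c$ with entries in $\{0,\dots,9\}$ and outputs an approximation of $\zb C(\SX,I)\zb c$. We also admit schemes that approximate $\zb C(\SX,I)^\top\zb c$ instead.
\end{enumerate}
The scheme succeeds if $\SX$ is $\OO(|I|^\beta)$-stable for $I$ and each output entry has error at most $\e^{-3d}$. It must succeed with probability at least $2/3$ for each $I$ and each rule that chooses $\zb c$ from $I$ and $\SX$. Its running time is that of both stages together.

The weights in \eqref{eq:stable} only have to exist. The required accuracy is inverse polynomial, since $\e^{-3d}\ge|I|^{-3K}$.

\begin{theorem}\label{thm:main}
Assume OVH. For all $0\le\beta<1/2$ and $\delta>0$ there is $K$ such that no $\beta$-stable scheme for $\mathcal I_K$ runs in time $\OO(|I|^{2-2\beta-\delta})$. The same holds for tensor product Legendre polynomials.
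\end{theorem}
\begin{proof}
Decreasing $\delta$ strengthens the assertion, so we assume $\delta\le1-2\beta$. Put $\xi=\delta/4$ and take $C$ from Lemma~\ref{lem:ip}. Fix an integer $b\ge\max(b_0,15)$ so large that
\begin{equation}\label{eq:choice}
\max\bigl(2\e C\xi^{-1}\ln b,\;q,\;9(\ln b)^4\bigr)\le b^{\xi/4},\qquad
\frac{c_0}{\ln b}\le\min\Bigl(\frac1C,\frac1{20}\Bigr),
\end{equation}
and let $K=\max(q,\lceil2bC/\xi\rceil)$. Suppose that a scheme as in the theorem exists. We use it to solve an instance $S,V$ of Lemma~\ref{lem:ip}. We may assume that $N$ is large, and that $D\ge2\ln N$, since otherwise zero is a valid answer.

\emph{Step 1: the index sets.} Put $d=bD$ and $u=\lfloor(2\beta+\xi)\ln N/\ln b\rfloor$. Then
$$
N^{2\beta+\xi}/b\le b^u\le N^{2\beta+\xi}\le N,\qquad 1\le u\le D,\qquad \e D/u\le2\e C\xi^{-1}\ln b .
$$
By \eqref{eq:choice}, the $u$th powers of $\e D/u$, $q$, and $9(\ln b)^4$ are at most $N^{\xi/4}$. Therefore
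\begin{equation}\label{eq:sizes}
\sum_{i\le u}\binom Di\le N^{\xi/4},\qquad
N^{\xi/2}\le b^u\le\binom du\le|B_q(\zb k(\zb v),u)|\le\Bigl(\frac{\e bDq}{u}\Bigr)^u\le N^{2\beta+3\xi/2}.
\end{equation}

We split $V$ into $\OO(N^{2\beta+2\xi})$ nonempty groups of at most $\lceil N^{1-2\beta-2\xi}\rceil$ vectors. It suffices to estimate $H=\max_{\zb s\in S,\zb v\in V'}\zb s\cdot\zb v$ for each group $V'$. For $\zb s\in S$, let $\zb l(\zb s)\in\{0,1\}^d$ be the index whose $i$th block has all entries equal to $s_i$. We define
$$
I=\{\zb l(\zb s)\colon\zb s\in S\}\cup\bigcup_{\zb v\in V'}B_q(\zb k(\zb v),u).
$$
By \eqref{eq:sizes}, we have $N^{\xi/2}\le|I|\le2N$, and hence $I\in\mathcal I_K$. We run the construction stage and obtain $\SX$. The time bound implies $|\SX|\le N^2$.

If $\SX$ is $\kappa$-stable with $\kappa=\OO(N^\beta)$, then
$$
\kappa^2\binom Du\tau^u\le\kappa^2N^{\xi/2}b^{-u}=\OO(N^{-\xi/2}),
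$$
so \eqref{eq:kappa} holds. By Theorem~\ref{thm:local} and \eqref{eq:choice}, each $\zb v\in V'$ then has a node $\zb x_{\zb v}\in\SX$ with
\begin{equation}\label{eq:rep}
\Delta(\zb x_{\zb v},\zb v)\le2\ln N,\qquad
\Delta_i(\zb x_{\zb v},\zb v)\le\tfrac1{20}\text{ for all but at most $u$ indices $i$}.
\end{equation}

\emph{Step 2: recognizing useful nodes.} The other nodes of $\SX$ may be arbitrary, so we filter the list. For each node $\zb x$ without zero entries, we compute the numbers $L(\zb x^{(i)})$ with error at most $1/D$. We set $\hat v_i=1$ if the $i$th number is closer to $\mu_1$ than to $\mu_3$, and $\hat v_i=0$ otherwise. We enumerate all binary vectors $\zb v$ within Hamming distance $u$ of $\hat{\zb v}$. The node is accepted if one of them belongs to $V'$ and has a computed value of $\Delta(\zb x,\zb v)$ of at most $\frac52\ln N$.

Apart from reading $\SX$, this takes time $N^{\xi/4+o(1)}$ per node, by \eqref{eq:sizes}. Let $\SX'$ be the list of accepted nodes. Each $\zb x\in\SX'$ satisfies $\Delta(\zb x,\zb v)\le3\ln N$ for some $\zb v\in V'$. Since $\Gamma\ge1/5$, each node satisfying \eqref{eq:rep} is accepted.

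\emph{Step 3: the matrix entries.} Put $\lambda=\frac D2(\mu_3+\ln\gamma)\ge-D/2$. For $\zb s\in S$, $\zb v\in V'$, and $\zb x\in\SX'$, we have
$$
\frac1b\ln|T_{\zb l(\zb s)}(\zb x)|=\sum_{i=1}^Ds_i\bigl(L(\zb x^{(i)})+\ln\gamma\bigr),\qquad
\sum_{i=1}^Ds_i(\mu_{a_i}+\ln\gamma)=\lambda+\Gamma\,\zb s\cdot\zb v .
$$
Thus
$$
\Bigl|\frac1b\ln|T_{\zb l(\zb s)}(\zb x)|-\lambda-\Gamma\,\zb s\cdot\zb v\Bigr|\le\Delta(\zb x,\zb v).
$$
Let $\Theta=\exp(b(\lambda+\Gamma H))$, and consider the submatrix $\zb E=(T_{\zb l(\zb s)}(\zb x))_{\zb x\in\SX',\zb s\in S}$ of $\zb C(\SX,I)$. All its entries have modulus at most $\Theta N^{3b}$. If $\SX$ is stable, then a pair $(\zb s,\zb v)$ attaining $H$ and the node $\zb x_{\zb v}$ give an entry of modulus at least
\begin{equation}\label{eq:entry}
\Theta N^{-2b}\ge\e^{-3d/2}\ge4\e^{-3d},
\end{equation}
where we used $D\ge2\ln N$.

\emph{Step 4: one product.} We choose independent uniform digits from $\{0,\dots,9\}$ at the positions $\zb l(\zb s)$, put zeros elsewhere, and run the evaluation stage. Let $Y$ be the largest modulus returned at a node of $\SX'$. For a scheme of the transposed kind, we exchange the roles of the rows and columns of $\zb E$.

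Suppose that $\SX$ is stable. Fix an entry as in \eqref{eq:entry}, and fix all digits except the one that multiplies it. At most one of the ten values of that digit makes the corresponding entry of the exact product smaller than $\frac12\Theta N^{-2b}$ in modulus. Hence, with probability at least $\frac23-\frac1{10}=\frac{17}{30}$,
$$
\tfrac14\Theta N^{-2b}\le Y\le10N^2\,\Theta N^{3b}.
$$
In this event,
$$
\Bigl|\frac{b^{-1}\ln Y-\lambda}{\Gamma}-H\Bigr|\le5\Bigl(3\ln N+\frac{\ln(10N^2)}b\Bigr)\le16\ln N .
$$
We compute this estimate with error at most one, and we return zero if $\SX'$ is empty or $Y=0$.

The median of $\OO(\log N)$ independent runs of both stages is within $20\ln N$ of $H$ with probability at least $1-N^{-2}$. The largest median over all groups therefore solves the task of Lemma~\ref{lem:ip}. Since $2-2\beta-\delta\ge1$, the total time is at most
$$
N^{2\beta+2\xi}\,N^{2-2\beta-\delta}\,N^{\xi/4+o(1)}=N^{2-7\xi/4+o(1)},
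$$
which contradicts that lemma. Here and in Lemma~\ref{lem:block} and Theorem~\ref{thm:local}, we used only orthonormality and the facts stated with \eqref{eq:facts}. The proof thus covers Legendre polynomials as well.
\end{proof}

\begin{corollary}\label{cor:exp}
Assume OVH. For each $\delta>0$ there is $c>0$ with the following property. No scheme that produces $|I|^{o(1)}$-stable sampling sets for all index sets runs in time $f(N_I)\,2^{cd}\,|I|^{2-\delta}$, whatever the function $f$.
\end{corollary}
\begin{proof}
We may assume $\delta\le1$. Apply Theorem~\ref{thm:main} with both parameters equal to $\delta/4$, and take $c=\delta/(4K)$. On $\mathcal I_K$, the factor $f(N_I)$ is bounded and $2^{cd}\le|I|^{\delta/4}$.
\end{proof}

A direct least squares solver does not escape the bound if it can also be run in transposed form.

\begin{corollary}\label{cor:ls}
Assume OVH and let $0<\delta\le1$. There are $K$ and $p$ such that no algorithm does the following for all $I\in\mathcal I_K$, where $n=|I|$ and each step takes time $\OO(n^{2-\delta})$ and fails with probability at most $1/n$.
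\begin{itemize}
\item It constructs nodes and weights such that $\zb A=\operatorname{diag}(\sqrt{w_{\zb x}})\,\zb C(\SX,I)$ has full column rank and condition number at most $\kappa=n^{\delta/8}$.
\item On request, it multiplies a vector $\zb y$ by $\zb B=(\zb A^\top\zb A)^{-1}\zb A^\top$ or by $\zb B^\top$, with error at most $n^{-p}\|\zb B\|_2\|\zb y\|_2$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $K$ from Theorem~\ref{thm:main} with both parameters equal to $\delta/8$. We add $\zb0$ to the index set and normalize the weights to sum to one. Then $\zb A$ has a column of norm one, and its singular values lie in $[1/\kappa,\kappa]$. We have
$$
\zb A=\zb B^\top(\zb B\zb B^\top)^{-1}=\kappa^{-2}\zb B^\top\sum_{j\ge0}(\mathrm{Id}-\kappa^{-2}\zb B\zb B^\top)^j ,
$$
and the matrix raised to the power $j$ has norm at most $1-\kappa^{-4}$. Hence $\OO(\kappa^4\log n)$ requests give $\zb A\zb c$ to any prescribed inverse polynomial accuracy, provided that $p$ is large enough.

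Let $\Lambda=\max_{\zb k\in I}\|T_{\zb k}\|_\infty$, which is $n^{\OO(1)}$. Discard the nodes with $w_{\zb x}<(2\kappa^2n\Lambda^2|\SX|)^{-1}$. They contribute at most $\|\zb c\|_2^2/(2\kappa^2)$ to $\|\zb A\zb c\|_2^2$, so the remaining set is $\sqrt2\kappa$-stable. At the remaining nodes, division by $\sqrt{w_{\zb x}}$ increases the error by a factor $n^{\OO(1)}$. We obtain a $\delta/8$-stable scheme with running time $n^{2-\delta/2+o(1)}$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Writing nodes in binary excludes no construction. Suppose that a set of real nodes is $\kappa$-stable for $I\cup\{\zb0\}$, where $I\in\mathcal I_K$ and $\kappa\le|I|$. The weights in \eqref{eq:stable} then sum to at most $\kappa^2$, and each $P\in\CP(I)$ has Lipschitz constant $|I|^{\OO(1)}\|P\|$. Rounding the nodes to $\OO(\log|I|)$ bits changes $\kappa$ by at most a constant factor and changes the values by an inverse polynomial amount. In particular, Theorem~\ref{thm:main} covers shifted lattices and the subsampled lattices of \cite{BaKaPoUl24}.
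\end{remark}

\section{Construction without stability}\label{sec:upper}

We now require only unique reconstruction. In this section we count exact arithmetic operations over $\mathbb C$, comparisons of integers, zero tests, and draws of uniform random numbers at unit cost.

Let $\omega_2$ be the infimum of the exponents $\omega$ for which a $\nu\times\nu^2$ matrix and a $\nu^2\times\nu$ matrix can be multiplied with $\OO(\nu^\omega)$ operations. It satisfies $3\le\omega_2<3.252$ by \cite{LGUr18}, so $\omega_2/2<1.626$. The recent preprint \cite[Corollary 1.2]{Uz26} gives $\omega_2\le25/8$, and thus $\omega_2/2\le25/16$.

\begin{theorem}\label{thm:upper}
For each $\delta>0$ there is $K_\delta$ with the following property. Given only $d,n\ge2$, one can draw a list $\SX\subset[-1,1]^d$ of at most $d^{K_\delta}n^{1+\delta}$ nodes, with at most $d^{K_\delta}n^{1+\delta}$ operations. Almost surely, $\SX$ is a spatial discretization of $\CP(I)$ for all $I\subset\N_0^d$ with $|I|\le n$ simultaneously. Given such an $I$, the evaluation of $P\in\CP(I)$ on $\SX$ and the recovery of its coefficients from its exact values on $\SX$ each take at most
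$$
d^{K_\delta}\,n^{\omega_2/2+\delta}\,\ln(2+N_I)
$$
operations.
\end{theorem}

The nodes form a recursive sparse grid in the manner of Smolyak \cite{Sm63}. Recovery proceeds through fibers of increasing size, an idea that also appears in \cite{DiKoPa21}. The use of rectangular matrix products for evaluation goes back to N\"usken and Ziegler \cite{NuZi04}.

\subsection{The sampling set}

By adding variables on which the polynomials do not depend, we may assume that $d$ is a power of two. Fix $\xi=\delta/2$ and $\ell=\lfloor\log_2n\rfloor$. Implied constants below may depend on $\xi$. The number $\zeta=(3+4\ii)/5$ has modulus one and is not a root of unity.

For a dyadic interval $J\subset\{1,\dots,d\}$ and an integer $0\le t\le\ell$, we define a list $\SX(J,t)\subset[-1,1]^J$. It is meant for polynomials with fewer than $2^{t+1}$ terms.
\begin{enumerate}
\item[(a)] If $|J|=1$, it consists of the points $\operatorname{Re}\zeta^{2r+1}$, $0\le r<2^{t+1}$.
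\item[(b)] If $|J|>1$ and $t\le\xi\ell$, it consists of $2^{t+1}$ independent uniform points.
\item[(c)] Otherwise, with the two halves $J',J''$ of $J$, it is the concatenation of the lists $\SX(J',t-r)\times\SX(J'',r)$ for $r=0,\dots,t$.
\end{enumerate}
We put $\SX=\SX(\{1,\dots,d\},\ell)$. Expanding the recursion writes $\SX(J,t)$ as a concatenation of \emph{grids}
\begin{equation}\label{eq:grid}
\mathcal Y=\SX(J_1,t_1)\times\dots\times\SX(J_m,t_m),\qquad t_1+\dots+t_m=t,\qquad|\mathcal Y|=2^{t+m},
\end{equation}
whose factors are of type (a) or (b).

\begin{lemma}\label{lem:size}
Each grid has $m\le1+\xi^{-1}\log_2d$ factors, and $|\SX|\le d^{\OO(1)}n^{1+\xi}$.
\end{lemma}
\begin{proof}
A grid is described by a binary tree of applications of (c) and by the labels $t_i$ of its leaves. The labels of the vertices at a fixed depth sum to at most $\ell$, and inner vertices have labels greater than $\xi\ell$. Each depth therefore has fewer than $1/\xi$ inner vertices, and there are at most $p=\lfloor\xi^{-1}\log_2d\rfloor$ in total. Thus $m\le p+1$.

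There are at most $4^{p+1}$ binary trees with at most $p$ inner vertices. For a fixed tree, the number of leaf labelings with sum $\ell$ is at most
$$
2^{\xi\ell}\sum_{t_1,\dots,t_m\ge0}2^{-\xi(t_1+\dots+t_m)}\le n^\xi(1-2^{-\xi})^{-p-1}.
$$
Each grid has at most $2^{p+1}n$ nodes, and a constant raised to the power $p+1$ is $d^{\OO(1)}$.
\end{proof}

\subsection{Evaluation and reconstruction}

All polynomials below have degree at most $N_I$ in each variable. We put
$$
\Phi=d^{K'}n^{\omega_2/2-1+2\xi}\ln(2+N_I),
$$
where $K'$ is a sufficiently large constant depending on $\xi$.

\begin{lemma}\label{lem:eval}
A polynomial with fewer than $2^{t+1}$ Chebyshev terms in the variables $J$ can be evaluated on a grid \eqref{eq:grid} with at most $\frac12\Phi|\mathcal Y|$ operations.
\end{lemma}
\begin{proof}
Let $i$ be the first index with $t_1+\dots+t_i\ge\lfloor t/2\rfloor$, and put $\nu=2^{\lceil t/2\rceil+m}$. We write nodes as $(\zb x',\zb y,\zb x'')$, according to the factors before, at, and after $i$. Both $\zb x'$ and $\zb x''$ range over at most $\nu$ points. The values to be computed are
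\begin{equation}\label{eq:product}
\sum_{\zb k=(\zb k',\zb h,\zb k'')}T_{\zb k'}(\zb x')\,c_{\zb k}T_{\zb h}(\zb y)\,T_{\zb k''}(\zb x''),
\end{equation}
where the sum has at most $\nu^2$ terms.

If the $i$th factor is of type (b), it has at most $2n^\xi$ points $\zb y$. For each of them, \eqref{eq:product} is a matrix product of format at most $\nu\times\nu^2\times\nu$.

If it is of type (a), put $g=\lfloor t/2\rfloor-t_1-\dots-t_{i-1}\in[0,t_i]$ and write $r=r'+2^gr''$ with $0\le r'<2^g$. Up to a normalizing constant, $T_h(\operatorname{Re}\zeta^{2r+1})$ equals
$$
\zeta^{h(2r'+1)}\,\zeta^{h2^{g+1}r''}+\zeta^{-h(2r'+1)}\,\zeta^{-h2^{g+1}r''}.
$$
So \eqref{eq:product} is a sum of two matrix products with rows $(\zb x',r')$ and columns $(r'',\zb x'')$. There are $2^{\lfloor t/2\rfloor+i-1}\le\nu$ rows and $2^{\lceil t/2\rceil+m-i+1}\le\nu$ columns.

In both cases, each product has $\OO(\nu^3)$ input entries. Each entry takes $\OO(d\ln(2+N_I))$ operations by repeated squaring, and the multiplication takes $\OO(\nu^{\omega_2+\xi})$. The assertion follows from $\nu\le d^{\OO(1)}2^{t/2}$, $2^t\le n$, and $2^t\le|\mathcal Y|$.
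\end{proof}

\begin{lemma}\label{lem:solve}
Almost surely, the following holds for all $J$ and $t$. A polynomial in the variables $J$ with a known index set of fewer than $2^{t+1}$ elements can be recovered from its values on $\SX(J,t)$ with at most $(2|J|-1)\,\Phi\,|\SX(J,t)|$ operations.
\end{lemma}
\begin{proof}
We use induction on $|J|$ and put $Z=2^{t+1}$.

In case (a), we have $P(\operatorname{Re}\zeta^{2r+1})=\sum_h\hat p_h\zeta^h(\zeta^{2h})^r$, where $h$ ranges over the mirrored index set, which has fewer than $2Z$ elements. The left side is invariant under $r\mapsto-r-1$, so it is known for $-Z\le r<Z$. The numbers $\zeta^{2h}$ are distinct. We thus have a transposed Vandermonde system, which is set up with $\OO(Z\ln(Z(2+N_I)))$ operations and solved with $\OO(Z\log^2Z)$ operations \cite{KaLa88}.

In case (b), fix an index set with $j<Z$ elements. Its basis polynomials are linearly independent, so their determinant at $j$ variable points is a nonzero polynomial. It is almost surely nonzero at the first $j$ random points. There are countably many index sets, so this holds for all of them simultaneously. Since $Z\le2n^\xi$, Gaussian elimination takes at most $\Phi Z$ operations, including the computation of the matrix.

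In case (c), write $P(\zb x',\zb x'')=\sum_{\zb h}T_{\zb h}(\zb x')P_{\zb h}(\zb x'')$. We say that $\zb h$ has class $r$ if the number of indices with first part $\zb h$ lies in $[2^r,2^{r+1})$. Fewer than $2^{t-r+1}$ vectors $\zb h$ have class at least $r$. For $r=0,\dots,t$ in turn, we recover the $P_{\zb h}$ of class $r$ as follows.
\begin{enumerate}
\item On $\SX(J',t-r)\times\SX(J'',r)$, subtract the terms of smaller classes. They are already known and are evaluated by Lemma~\ref{lem:eval}.
\item For fixed $\zb x''\in\SX(J'',r)$, the remainder has fewer than $2^{t-r+1}$ terms in $\zb x'$. Recover their coefficients $P_{\zb h}(\zb x'')$ from the values on $\SX(J',t-r)$.
\item Each $P_{\zb h}$ of class $r$ has fewer than $2^{r+1}$ terms and is now known on $\SX(J'',r)$. Recover it.
\end{enumerate}
Let $Z_r=|\SX(J',t-r)|\,|\SX(J'',r)|$. The first step, including the sorting of indices, costs at most $\Phi Z_r$. By induction, the second costs at most $(|J|-1)\Phi Z_r$. So does the third, because it treats fewer than $2^{t-r+1}\le|\SX(J',t-r)|$ polynomials. Summing over $r$ completes the induction.
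\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:size} bounds $|\SX|$, and the recursion lists the nodes with $d^{\OO(1)}$ operations each. Since $n<2^{\ell+1}$, Lemmas~\ref{lem:eval} and~\ref{lem:solve} apply to every $I$ with $|I|\le n$. They give unique recovery, and they bound both costs by
$$
2d\,\Phi\,|\SX|\le d^{\OO(1)}n^{\omega_2/2+3\xi}\ln(2+N_I).
$$
Carrying out the construction with $2\delta/3$ in place of $\delta$ gives the stated exponent.
\end{proof}

\begin{remark}
The gap between Theorems~\ref{thm:main} and~\ref{thm:upper} is not due to the different machine models. For $I\in\mathcal I_K$, draw the factors of type (a) at random as well, keeping at most $K+1$ points in each, and draw all coordinates with $\OO(\log n)$ bits. The proof of Lemma~\ref{lem:solve} then involves polynomially many determinants of polynomial degree. By the Schwartz--Zippel lemma, they are all nonzero with high probability, so the nodes form a spatial discretization. Only the first case in the proof of Lemma~\ref{lem:eval} is needed, and its matrix entries can be rounded to $\OO(\log n)$ bits. Construction and evaluation to accuracy $\e^{-3d}$ thus take time $\OO(n^{\omega_2/2+\delta})$ on a word RAM. The conclusion of Theorem~\ref{thm:main} for $\beta=0$ becomes false if stability is weakened to full column rank.
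\end{remark}

\section*{Conclusion}

For arbitrary spans of Chebyshev polynomials of bounded degree, consider three properties: bounded condition numbers, construction and high-accuracy evaluation with an exponent of $n$ below two, and a subexponential dependence on the dimension. Any two of them can be achieved, by Lemma~\ref{lem:lattice}, by the weighted random nodes of \cite{CoMi17}, and by Theorem~\ref{thm:upper}. Under OVH, the three cannot be achieved together. The reason is that the moduli of the basis functions depend on their indices, so that a stable sampling set has to reflect the index set. Trigonometric monomials have modulus one and impose no such constraint.

The results are asymptotic, and their constants are large. Three questions remain open here: the best base of the exponential factor in Corollary~\ref{cor:exp}, the best exponent of $n$ without stability, and whether downward closed index sets admit stable transforms in nearly linear time.

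\end{document}
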